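\documentclass[onecolumn,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,hyperref}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\TP}{{\cal T}_P}
\newcommand{\Wb}{\overline{W}_{\!P}}
\newcommand{\Perr}{P_{\rm err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Universal classical-quantum channel coding in arbitrary output dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what can be decoded from $n$ uses of an unknown classical-quantum (c-q) channel with a fixed finite input alphabet when nothing is assumed about the output dimension. Universal channel resolvability is known to be independent of this dimension, whereas the standard universal decoders are built for a given finite dimension. For each input type and rate, we construct one deterministic code whose decoder acts on every separable Hilbert space. For every $\epsilon>0$ there is a $\delta>0$ such that, for large $n$ and uniformly over all channels, these codes achieve to within $\epsilon$ the Holevo information retained by the best $\delta\sqrt n$-dimensional subspace of the output, the rest being erased. By a strong converse, no code exceeds the same quantity for $\sqrt n/\delta$ dimensions by $\epsilon$, even if only the output basis is unknown. This yields a single-letter formula for the compound capacity of unitarily invariant families of any dimension, provided that the eigenvalues of the average output with index of order $\sqrt n$ carry vanishing weight.

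Without this proviso, the same code is still optimal among codes of its type in two finite-dimensional cases: for orthogonal outputs in an unknown basis, and on average for outputs with independent Haar-random eigenbases. We compute the optimal rate in the first case. For each fixed channel, including infinite-dimensional ones, the code attains the sandwiched random-coding exponent. It also leads to a private code that depends on neither the receiver's nor the eavesdropper's dimension.
\end{abstract}
\maketitle

\section{Introduction}
A universal code is designed without a description of the channel on which it will be used~\cite{CK}. For classical-quantum (c-q) channels, Hayashi~\cite{Hayashi} showed that such a code can achieve the Holevo information, and Bjelakovi\'c and Boche~\cite{BB} determined the compound capacity. Datta and Hsieh~\cite{DH} treated private communication, and Matsuura, Hayashi, and Hsieh~\cite{MHH} made its encoder independent of the channel by means of expanding Schreier graphs. More recently, Watanabe \emph{et al.}~\cite{WHMC} found the optimal high-rate error exponent of unitarily invariant universal decoders.

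These decoders are told one thing about the channel, namely a finite output dimension $d$. The error bounds of Refs.~\cite{Hayashi,MHH} contain a factor $(n+1)^{O(d^2)}$ and say nothing once $d$ reaches $\sqrt n$. This excludes a bosonic mode, and also an output of $k$ qubits with $4^k\geq n$. Reference~\cite{MHH} pointed out that secrecy behaves differently, since its resolvability codebooks work in every dimension. For entanglement distillation, Rizzo \emph{et al.}~\cite{Rizzo} replaced dimensions by ranks, given a ceiling on the rank. Two questions remain. Can a decoder dispense with all knowledge of the size of the output? If the output is too large to be learned from $n$ uses, which quantity takes the place of the Holevo information?

In this paper, we construct such a decoder and identify the quantity. Let $I^{(r)}(P,W)$ be the largest Holevo information that remains when the output of $W$ is restricted to an $r$-dimensional subspace and the rest is replaced by an erasure flag. Theorems~\ref{thm:direct} and~\ref{thm:converse} state that, for every $\epsilon>0$ and large $n$,
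\begin{equation}
I^{(\delta\sqrt n)}(P,W)-\epsilon\ \leq\ \text{best rate with input type $P$}\ \leq\ I^{(\sqrt n/\delta)}(P,W)+\epsilon, \label{eq:law}
\end{equation}
where $\delta>0$ depends only on $\epsilon$ and the size of the input alphabet. The lower bound is achieved by a code that knows nothing about $W$. The upper bound applies even to codes that know $W$ up to a unitary rotation of the output. Thus a universal receiver sees about $\sqrt n$ dimensions, and it finds the best ones by itself. The two bounds meet unless the average output has weight on eigenvalues with index of order $\sqrt n$, which we call the critical scale. The same scale is familiar from state tomography~\cite{Haah,OW} and from the asymptotics of the Schur-Weyl duality~\cite{Biane01}.

The main difficulty in the direct part is that a constant fraction of the outputs may lie outside the useful subspace, and the receiver does not know which. Our decoder tries every subset of positions, using tests in the group algebra of the permutation group. A plain union bound over the subsets would cost a constant rate. We show with the skew Cauchy identity that the actual cost is negligible if the spectrum is cut at a suitable level. The tests are weighted by the fraction of an irreducible representation that they occupy. This follows the classical principle of ranking candidates by their volume~\cite{FL}, and a related count of multiplicities appears in Ref.~\cite{Rizzo}. They are turned into a measurement by the operator division of Ref.~\cite{BT}, as in Refs.~\cite{MHH,WHMC}. The converse averages over the unknown unitary, as in Ref.~\cite{WHMC}, and then bounds the information left in the small eigenvalues.

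At the critical scale, Eq.~\eqref{eq:law} leaves a gap, which we do not close for every channel. We prove that the same code remains optimal there, among codes of its type, for two classes of finite-dimensional channels (Theorem~\ref{thm:optimal}). For orthogonal outputs we determine the rate, and for flat spectra we obtain it in closed form as a function of $n/d^2$ (Theorem~\ref{thm:value}). The code also attains the exponent of Ref.~\cite{WHMC} on every separable output space, and it can be combined with the expander codebooks of Ref.~\cite{MHH}.

Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:direct} constructs the code and proves the direct part, and Sec.~\ref{sec:converse} proves the converse and the capacity formula. Section~\ref{sec:critical} treats the critical scale, and Sec.~\ref{sec:private} treats private channel coding.

\section{Notations and preliminaries}\label{sec:pre}
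The input alphabet is ${\cal X}=\{1,\ldots,q\}$ with $q\geq2$. Hilbert spaces are separable, logarithms are natural, and the constants in $O(\cdot)$ depend only on $q$ unless stated otherwise.

\subsection{Schur-Weyl duality and type theory}
Let ${\cal P}_n$ be the set of types of length $n$. For $P\in{\cal P}_n$, let $\TP$ be its type class, fix $\x_P\in\TP$, and put $m_a=nP(a)$. We use $|{\cal P}_n|\leq(n+1)^q$ and $P^n(\TP)\geq(n+1)^{-q}$. The set of positions at which $\x$ has the letter $a$ is written $\x^{-1}(a)\subseteq[n]$.

The group algebra $\mathbb C[S_n]$ is a finite-dimensional $C^*$-algebra, and it acts on ${\cal H}^{\otimes n}$ for every ${\cal H}$. For a Young diagram $\lambda\vdash n$, let $({\cal V}_\lambda,\zeta_\lambda)$ be the irreducible representation. We denote its dimension by $f_\lambda$, its character by $\chi_\lambda$, its normalized trace by $\mathrm{tr}_\lambda$, and its central projection by $\Pi_\lambda=\frac{f_\lambda}{n!}\sum_\pi\chi_\lambda(\pi)\pi$. For $A\subseteq[n]$ and $\nu\vdash|A|$, the corresponding projection for the permutations of $A$ is $\Pi^A_\nu$.

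The Schur-Weyl duality reads $(\mathbb C^r)^{\otimes k}=\bigoplus_{\lambda\vdash k}{\cal U}_\lambda\otimes{\cal V}_\lambda$. The dimension $u_\lambda(r)$ of ${\cal U}_\lambda$ is zero if $\lambda$ has more than $r$ rows. There are at most $e^{3\sqrt n}$ diagrams with at most $n$ boxes. Each of them has $u_\lambda(r)\leq e^{r\sqrt n}$, because
\[
\sum_{\lambda\vdash k}u_\lambda(r)^2\leq\binom{k+r^2}{k}=\sum_j\binom kj\binom{r^2}{j}\leq e^{2r\sqrt k}.
\]
For $\mu=(\mu_1,\ldots,\mu_q)$, the Littlewood-Richardson coefficient $c^\nu_\mu$ is the multiplicity of $\bigotimes_a{\cal V}_{\mu_a}$ in ${\cal V}_\nu$. It is also the multiplicity of ${\cal U}_\nu$ in $\bigotimes_a{\cal U}_{\mu_a}$. Hence, for $|\nu|\leq n$,
\begin{equation}
c^\nu_\mu\,u_\nu(r)\leq e^{qr\sqrt n}. \label{eq:LR}
\end{equation}

A Hermitian operator $\Gamma$ on $(\mathbb C^r)^{\otimes k}$ that commutes with every $U^{\otimes k}$ has the form $\bigoplus_\lambda u_\lambda(r)^{-1}1\otimes\Gamma_\lambda$. Schur's orthogonality relations give
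\begin{equation}
\Gamma_\lambda=\frac{f_\lambda}{k!}\sum_{\pi\in S_k}\tr[\Gamma\pi^{-1}]\,\zeta_\lambda(\pi),\qquad
\sum_\lambda\frac{k!}{f_\lambda}\tr\,\Gamma_\lambda^2=\sum_{\pi\in S_k}|\tr[\Gamma\pi]|^2. \label{eq:Fourier}
\end{equation}
The trace $\tr[(\rho_1\otimes\cdots\otimes\rho_k)\pi]$ is a product over the cycles of $\pi$, each cycle contributing the trace of the product of its $\rho_i$.

\subsection{Symmetric functions}
We write $s_\lambda$, $s_{\lambda/\nu}$, and $h_m$ for the Schur, skew Schur, and complete symmetric functions~\cite{Mac}. The number $f_{\lambda/\nu}$ of standard tableaux of shape $\lambda/\nu$ equals the multiplicity of ${\cal V}_\nu$ in ${\cal V}_\lambda$. If $\rho\geq0$ is of trace class with eigenvalues $p$, then
\begin{equation}
\tr[\rho^{\otimes k}\pi]=\sum_{\lambda\vdash k}s_\lambda(p)\chi_\lambda(\pi),\qquad \tr[\rho^{\otimes k}\Pi_\lambda]=f_\lambda s_\lambda(p). \label{eq:Frobenius}
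\end{equation}
The skew Cauchy identity (Sec.~I.5, Example~26 of Ref.~\cite{Mac}) states that
\[
\sum_\lambda s_{\lambda/\nu}(y)s_{\lambda/\nu}(z)=\prod_{i,j}(1-y_iz_j)^{-1}\sum_\xi s_{\nu/\xi}(y)s_{\nu/\xi}(z).
\]
Apply to $z$ the exponential specialization, which sends $s_{\lambda/\nu}$ to $v^jf_{\lambda/\nu}/j!$ with $j=|\lambda/\nu|$. For a nonnegative sequence $y$ with finite sum $\beta$, the product becomes $e^{v\beta}$. The coefficient of $v^j$ then gives
\begin{equation}
\sum_{\lambda:|\lambda/\nu|=j}f_{\lambda/\nu}s_{\lambda/\nu}(y)=\sum_{i=0}^j\binom ji\beta^{j-i}\sum_{\xi:|\nu/\xi|=i}f_{\nu/\xi}s_{\nu/\xi}(y). \label{eq:Cauchy}
\end{equation}

\subsection{Entropic quantities}
A c-q channel $W$ assigns a state $W(a)$ to each $a\in{\cal X}$. We write $W^{\otimes n}(\x)=\bigotimes_iW(x_i)$ and $\Wb=\sum_aP(a)W(a)$. The Holevo information is $I(P,W)=\sum_aP(a)D(W(a)\|\Wb)$. The sandwiched R\'enyi divergence and the sandwiched Augustin information are defined by
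\[
\Psi_\alpha(\rho\|\sigma)=\tr\bigl(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha,\quad
\widetilde D_\alpha=\frac{\log\Psi_\alpha}{\alpha-1},\quad
\breve I_\alpha(P,W)=\inf_\sigma\sum_aP(a)\widetilde D_\alpha(W(a)\|\sigma).
\]
In finite dimension, $\widetilde D_\alpha$ obeys data processing for $\alpha\geq1/2$. The function $\Psi_\alpha$ is jointly concave for $\alpha\in[1/2,1)$ and jointly convex for $\alpha>1$~\cite{FrankLieb}. For a finite-dimensional channel $V$, positive weights $w(a)$, and $\alpha\in[1/2,1)$, the additivity of the sandwiched R\'enyi mutual information~\cite{HT} means that
\begin{equation}
\max_\omega\sum_{\y\in{\cal X}^n}\prod_iw(y_i)\,\Psi_\alpha(V^{\otimes n}(\y)\|\omega)=\Bigl(\max_\sigma\sum_aw(a)\Psi_\alpha(V(a)\|\sigma)\Bigr)^n, \label{eq:HT}
\end{equation}
where the maxima are over states. We need two standard consequences of known results.

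\begin{lemma}\label{lem:Augustin}
Let $V$ be finite-dimensional, $\alpha\in[1/2,1)$, and $\x\in\TP$. Every permutation-invariant state $\omega$ satisfies $\Psi_\alpha(V^{\otimes n}(\x)\|\omega)\leq(n+1)^qe^{-(1-\alpha)n\breve I_\alpha(P,V)}$.
\end{lemma}
\begin{proof}
Discard the letters with $P(a)=0$. Let $\sigma^*$ attain $\breve I_\alpha(P,V)$, and put $\psi_a=\Psi_\alpha(V(a)\|\sigma^*)>0$. By concavity and optimality,
\[
\sum_aP(a)\log\bigl[1-t+t\,\Psi_\alpha(V(a)\|\sigma)/\psi_a\bigr]\leq0
\]
for every state $\sigma$ and $t\in(0,1)$. Letting $t\to0$ shows that Eq.~\eqref{eq:HT} is at most one for $w(a)=P(a)/\psi_a$. For invariant $\omega$, the terms with $\y\in\TP$ are equal. Their sum is $P^n(\TP)\,e^{(1-\alpha)n\breve I_\alpha(P,V)}\Psi_\alpha(V^{\otimes n}(\x)\|\omega)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
For every $\epsilon>0$ there is an $s\in(0,1]$, depending only on $\epsilon$ and $q$, such that all $P$ and all finite-dimensional $V$ satisfy
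\[
\breve I_{1/(1+s)}(P,V)\geq I(P,V)-\epsilon,\qquad \sum_aP(a)\widetilde D_{1+s}(V(a)\|\overline V_{\!P})\leq I(P,V)+\epsilon.
\]
\end{lemma}
\begin{proof}
The two sandwiched conditional entropies of $\sum_aP(a)|a\rangle\langle a|\otimes V(a)$ are given by $\frac1{1-\alpha}\log\sum_aP(a)^\alpha\Psi_\alpha(V(a)\|\sigma)$. For $\widetilde H^\uparrow_\alpha$ this is maximized over $\sigma$, and for $\widetilde H^\downarrow_\alpha$ it is evaluated at $\sigma=\overline V_{\!P}$. By Jensen's inequality, the first left-hand side is at least $H(P)-\widetilde H^\uparrow_{1/(1+s)}$, and the second is at most $H(P)-\widetilde H^\downarrow_{1+s}$. For $s$ below a constant depending only on $q$, both entropies are within $O(s)$ of $H(X|B)=H(P)-I(P,V)$, whatever the output dimension (Lemma~B.9 of Ref.~\cite{DFR}).
\end{proof}

\subsection{Restriction of a channel to a subspace}
\begin{definition}[$r$-dimensional Holevo information]
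For a finite-rank contraction $T$ on ${\cal H}$, define a channel into ${\cal H}\oplus\mathbb C$ by
\[
W_T(a)=TW(a)T^\dagger\oplus\bigl(1-\tr[TW(a)T^\dagger]\bigr).
\]
For real $r\geq0$, let $I^{(r)}(P,W)=\sup_QI(P,W_Q)$, where $Q$ ranges over the projections of rank at most $r$.
\end{definition}
We regard $W_Q$ as a channel into the finite-dimensional space $Q{\cal H}\oplus\mathbb C$. By data processing and lower semicontinuity, $I^{(r)}(P,W)$ increases to $I(P,W)$ as $r\to\infty$.

The conditional entropy $H(X|B)$ has a modulus of continuity in trace norm that depends only on $q$~\cite{Winter}. Hence $I^{(r)}(P,W)$ is continuous in $P$, uniformly in $r$ and $W$. Moreover, there is a nondecreasing function $\varphi$, depending only on $q$, with $\varphi(v)\to0$ as $v\to0$ and
\begin{equation}
|I(P,W_T)-I(P,W_{T'})|\leq\varphi\bigl(\tr[(T-T')\Wb(T-T')^\dagger]\bigr). \label{eq:cont}
\end{equation}
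Indeed, the argument of $\varphi$ is $v=\|(T-T')\psi\|^2$ for a purification $\psi$ of $\sum_aP(a)|a\rangle\langle a|\otimes W(a)$. The two c-q states therefore differ by at most $4\sqrt v$ in trace norm.

\begin{lemma}\label{lem:cut}
Let $\rho$ be a state, $Q_\theta$ its spectral projection for $[\theta,\infty)$, and $r(\theta)$ the rank of $Q_\theta$.

(i) For $\theta_0>0$ and $K>1$, some $\theta\in[\theta_0,K\theta_0]$ satisfies $\theta\,r(\theta)\leq1/\log K$.

(ii) If $\Wb\leq q\rho$, then $I^{(r)}(P,W)\leq I(P,W_{Q_\theta})+\varphi(qr\theta)$ for all $r$ and $\theta>0$.
\end{lemma}
\begin{proof}
If (i) failed, we would have $\int_{\theta_0}^{K\theta_0}r(\theta)d\theta>1$, whereas $\int_0^\infty r(\theta)d\theta=\tr\rho=1$. For (ii), let $Q$ have rank at most $r$. Then $\tr[Q(1-Q_\theta)\Wb(1-Q_\theta)Q]\leq qr\theta$. Apply Eq.~\eqref{eq:cont} with $T=Q$ and $T'=QQ_\theta$, and note that $W_{QQ_\theta}$ is a post-processing of $W_{Q_\theta}$.
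\end{proof}

\section{Dimension-free universal classical-quantum channel coding}\label{sec:direct}
A code ${\cal C}$ consists of codewords $\x_1,\ldots,\x_M\in{\cal X}^n$ and a POVM $\{Y_m\}$. Its average error is
\[
\Perr({\cal C},W)=\frac1M\sum_m\tr[W^{\otimes n}(\x_m)(1-Y_m)].
\]
If every $Y_m$ belongs to $\mathbb C[S_n]$, the code can be used on every output space.

\begin{theorem}\label{thm:direct}
For every $n$, $P\in{\cal P}_n$, and $R>0$, there is a code ${\cal C}_n(P,R)$ with at least $e^{nR}$ codewords of type $P$ and a decoder in $\mathbb C[S_n]$ that has the following properties.

(a) For every $\epsilon>0$ there are $\delta,c>0$ and $n_0$, depending only on $\epsilon$ and $q$, such that for all $n\geq n_0$ and all channels $W$,
\[
R\leq I^{(\delta\sqrt n)}(P,W)-\epsilon\quad\Longrightarrow\quad\Perr({\cal C}_n(P,R),W)\leq e^{-cn}.
\]

(b) If the types $P_n$ converge to $P$, then every fixed channel $W$ satisfies
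\[
\liminf_{n\to\infty}-\frac1n\log\Perr({\cal C}_n(P_n,R),W)\geq\sup_{\alpha\in[1/2,1)}\frac{1-\alpha}\alpha\bigl[\breve I_\alpha(P,W)-R\bigr].
\]
\end{theorem}

No assumption is made on the rank, entropy, or energy of the outputs. For a given finite dimension, the exponent in (b) was obtained in Ref.~\cite{WHMC}, where it was also shown to be optimal at high rates for unitarily invariant decoders.

The codebook only has to satisfy an averaged form of the usual packing condition~\cite{CK,Hayashi}.

\begin{definition}[Spread codebook]\label{def:spread}
Let $\gamma_n=2(n+1)^{2q^2}$. For a joint type $\tau$, let $p(\tau)$ be the probability that two independent uniform elements of $\TP$ have joint type $\tau$. Codewords $\x_1,\ldots,\x_M\in\TP$ are spread if, for every $\tau$, at most $\gamma_nM^2p(\tau)$ ordered pairs $m\neq m'$ have joint type $\tau$.
\end{definition}

There are at most $(n+1)^{q^2}$ joint types. By Markov's inequality, random codewords are thus spread with probability at least $1/2$ whenever
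\begin{equation}
\Pr[(\x_m,\x_{m'})\text{ has joint type }\tau]\leq(n+1)^{q^2}p(\tau)\quad\text{for all $\tau$ and $m\neq m'$}. \label{eq:pair}
\end{equation}
In particular, spread codebooks of every size exist. The codebook of ${\cal C}_n(P,R)$ is any spread codebook with $e^{nR}\leq M\leq2e^{nR}$.

We next define the tests. A \emph{label} is a tuple $\ell=(\nu,\mu)$ of diagrams with $k_a=|\mu_a|\leq m_a$, $k=|\nu|=\sum_ak_a$, and $c^\nu_\mu>0$. The set ${\cal L}$ of labels has size $e^{O(\sqrt n)}$. A subset $A\subseteq[n]$ \emph{fits} $(\x,\ell)$ if $|A\cap\x^{-1}(a)|=k_a$ for every $a$.

\begin{definition}[Subset tests]
For $\x\in\TP$ and $\ell\in{\cal L}$, put
\[
\Pi^A_{\x,\ell}=\Pi^A_\nu\prod_a\Pi^{A\cap\x^{-1}(a)}_{\mu_a},\qquad Z_{\x,\ell}=\sum_{A\text{ fits }(\x,\ell)}\Pi^A_{\x,\ell}.
\]
For $\lambda\vdash n$, let $z(\lambda,\ell)=\mathrm{tr}_\lambda Z_{\x,\ell}$, and let $E_{\x,\lambda,\ell}\in\mathbb C[S_n]$ be the support projection of $\Pi_\lambda Z_{\x,\ell}$. Define
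\[
\sigma_{\x}=1+\sum_{\lambda,\ell:\,z(\lambda,\ell)>0}\frac{E_{\x,\lambda,\ell}}{z(\lambda,\ell)}.
\]
\end{definition}

The factors of $\Pi^A_{\x,\ell}$ commute, so it is a projection. Its rank in ${\cal V}_\lambda$ is $f_{\lambda/\nu}c^\nu_\mu\prod_af_{\mu_a}$. With $g_\mu=\prod_a\binom{m_a}{k_a}f_{\mu_a}$, we therefore have
\begin{equation}
z(\lambda,\ell)=N(\lambda,\nu)\,e^{-\hat I(\ell)},\qquad
N(\lambda,\nu)=\binom nk\frac{f_\nu f_{\lambda/\nu}}{f_\lambda},\qquad
\hat I(\ell)=\log\frac{\binom nkf_\nu}{c^\nu_\mu\,g_\mu}. \label{eq:z}
\end{equation}
Here $\hat I/n$ is an empirical mutual information, and $N\leq\binom nk$ is the effective number of candidates for the set of unerased positions.

For $B\geq0$ and $C>0$, the operator division~\cite{BT} is $\frac BC=\int_0^\infty(C+t)^{-1}B(C+t)^{-1}dt$. It is unitarily covariant, and it is linear and positive in $B$. It satisfies $\frac CC=1$, $\frac1C=C^{-1}$, and $\frac B{B+C}\leq\frac BC$. The decoder of ${\cal C}_n(P,R)$ is
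\[
Y_m=\frac{\sigma_{\x_m}}{\sum_{m'}\sigma_{\x_{m'}}}\in\mathbb C[S_n].
\]
The first lemma follows the symmetrization argument of Refs.~\cite{Hayashi,MHH}.

\begin{lemma}\label{lem:packing}
Let $M'=\gamma_n(1+|{\cal L}|)M=e^{nR+O(\sqrt n)}$. For every $W$ and $\x\in\TP$,
\[
\Perr({\cal C}_n(P,R),W)\leq2\,\tr\bigl[W^{\otimes n}(\x)\,M'(\sigma_{\x}+M')^{-1}\bigr].
\]
\end{lemma}
\begin{proof}
The rank of a sum of projections is at most its trace, so $\mathrm{tr}_\lambda E_{\x,\lambda,\ell}\leq z(\lambda,\ell)$. The construction is covariant, i.e., $\pi\sigma_{\x}\pi^{-1}=\sigma_{\pi\x}$. Schur's lemma thus gives $|\TP|^{-1}\sum_{\y\in\TP}\sigma_{\y}\leq1+|{\cal L}|$.

The function $g(t)=2t/(1+t)$ is operator monotone and operator concave, and $t\leq g(t)$ on $[0,1]$. With $\Theta_m=\sum_{m'\neq m}\sigma_{\x_{m'}}$, we obtain
\[
1-Y_m\leq g(1-Y_m)\leq g\Bigl(\frac{\Theta_m}{\sigma_{\x_m}}\Bigr).
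\]
Choose $m$ uniformly, and then choose $\pi$ uniformly subject to $\pi\x=\x_m$. Let $\overline\Theta$ be the mean of $\pi^{-1}\Theta_m\pi$. By covariance and concavity, the error is at most $\tr[W^{\otimes n}(\x)\,g(\frac{\overline\Theta}{\sigma_{\x}})]$.

Given $m$, the string $\pi^{-1}\x_{m'}$ is uniform over those $\y$ for which $(\x,\y)$ has the joint type of $(\x_m,\x_{m'})$. Since the codebook is spread, each $\sigma_{\y}$ has coefficient at most $\gamma_nM/|\TP|$ in $\overline\Theta$. Hence $\overline\Theta\leq M'$, and $g(M'\sigma_{\x}^{-1})=2M'(\sigma_{\x}+M')^{-1}$.
\end{proof}

For the analysis only, fix a projection $Q$ of finite rank $r$ on ${\cal H}$. Put $Q_A=Q^{\otimes A}\otimes(1-Q)^{\otimes A^c}$, which commutes with the permutations of $A$, and define
\[
\Lambda_{\x,\ell}=\sum_{A\text{ fits }(\x,\ell)}Q_A\Pi^A_{\x,\ell},\qquad
\Lambda_\nu=\sum_{|A|=|\nu|}Q_A\Pi^A_\nu=\sum_\mu\Lambda_{\x,(\nu,\mu)}.
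\]
The $Q_A$ are mutually orthogonal and sum to one, so $\{\Lambda_{\x,\ell}\}_\ell$ is a projective measurement. Since $\Lambda_\nu$ commutes with $S_n$, so is $\{\Pi_\lambda\Lambda_\nu\}_{\lambda,\nu}$. These two measurements need not commute. Below, $\mathbb E_\ell$ refers to the first, while $\mathbb E_{\lambda,\nu}$ and $\Pr_{\lambda,\nu}$ refer to the second. Each is performed on $W^{\otimes n}(\x)$ with $\x\in\TP$.

\begin{lemma}\label{lem:master}
For every $Q$ and $\Delta\geq0$,
\[
\Perr({\cal C}_n(P,R),W)\leq e^{O(\sqrt n)}\Bigl(\Pr\nolimits_{\lambda,\nu}[N(\lambda,\nu)>e^\Delta]+\mathbb E_\ell\min\{1,e^{nR+\Delta-\hat I(\ell)}\}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\psi$ purify $W^{\otimes n}(\x)$, and put $F=M'(\sigma_{\x}+M')^{-1}\leq1$. Decompose
\[
\psi=\psi_0+\sum_{\lambda,\ell:\,N(\lambda,\nu)\leq e^\Delta}\psi_{\lambda,\ell},\qquad
\psi_0=\sum_{\lambda,\nu:\,N(\lambda,\nu)>e^\Delta}\Pi_\lambda\Lambda_\nu\psi,\qquad
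\psi_{\lambda,\ell}=\Pi_\lambda\Lambda_{\x,\ell}\psi.
\]
There are $e^{O(\sqrt n)}$ terms. By the Cauchy-Schwarz inequality, $\langle\psi|F|\psi\rangle$ is at most $e^{O(\sqrt n)}$ times the sum of their quadratic forms under $F$. The term $\psi_0$ contributes at most $\|\psi_0\|^2=\Pr_{\lambda,\nu}[N>e^\Delta]$.

The vector $\psi_{\lambda,\ell}=\sum_A\Pi_\lambda\Pi^A_{\x,\ell}Q_A\psi$ lies in the range of $E=E_{\x,\lambda,\ell}$. It vanishes if $z(\lambda,\ell)=0$. Otherwise $\sigma_{\x}\geq E/z(\lambda,\ell)$, and the operator monotonicity of $t\mapsto-1/t$ gives
\[
\langle\psi_{\lambda,\ell}|F|\psi_{\lambda,\ell}\rangle\leq\frac{M'}{z(\lambda,\ell)^{-1}+M'}\|\psi_{\lambda,\ell}\|^2\leq\min\{1,M'e^{\Delta-\hat I(\ell)}\}\|\psi_{\lambda,\ell}\|^2.
\]
Now use $\sum_\lambda\|\psi_{\lambda,\ell}\|^2=\|\Lambda_{\x,\ell}\psi\|^2$ and Lemma~\ref{lem:packing}.
\end{proof}

The next two lemmas bound the two terms.

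\begin{lemma}\label{lem:info}
For $s\in(0,1]$ and $\alpha=1/(1+s)$,
\[
\mathbb E_\ell\,e^{-s\hat I(\ell)}\leq\exp\bigl[-sn\breve I_\alpha(P,W_Q)+sqr\sqrt n+O(\sqrt n)\bigr].
\]
\end{lemma}
\begin{proof}
The probability $w(\ell)$ of the outcome $\ell$ depends on $W(a)$ only through $QW(a)Q$. We may therefore replace $W$ by $V=W_Q$ and ${\cal H}$ by $Q{\cal H}\oplus\mathbb C$. On this space, $\Lambda_\nu$ has rank $D_\nu=\binom nkf_\nu u_\nu(r)$. Fix $\ell$ with $w(\ell)>0$.

The state $V^{\otimes n}(\x)$ commutes with every $Q_A$ and with the permutations that fix $\x$. It follows that $B=\Lambda_{\x,\ell}V^{\otimes n}(\x)\Lambda_{\x,\ell}$ is a direct summand of $\Lambda_\nu V^{\otimes n}(\x)\Lambda_\nu$. In turn, $B$ is a direct sum of $\prod_a\binom{m_a}{k_a}$ unitarily equivalent blocks, one for each $A$. Each block commutes with the permutations of the sets $A\cap\x^{-1}(a)$ and is supported on their isotypic component of type $\mu$.

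Every nonzero eigenvalue of $B$ thus has multiplicity at least $g_\mu$. Hence $\|B\|\leq w(\ell)/g_\mu$, and
\[
\Psi_\alpha\bigl(V^{\otimes n}(\x)\|\Lambda_\nu/D_\nu\bigr)\geq D_\nu^{\alpha-1}\tr B^\alpha\geq w(\ell)^\alpha(g_\mu/D_\nu)^{1-\alpha}.
\]
Lemma~\ref{lem:Augustin} now gives $w(\ell)(g_\mu/D_\nu)^s\leq(n+1)^{2q}e^{-sn\breve I_\alpha(P,V)}$. By Eqs.~\eqref{eq:LR} and~\eqref{eq:z},
\[
e^{-\hat I(\ell)}=c^\nu_\mu u_\nu(r)\,g_\mu/D_\nu\leq e^{qr\sqrt n}g_\mu/D_\nu.
\]
Summing over the $e^{O(\sqrt n)}$ labels proves the lemma.
\end{proof}

\begin{lemma}\label{lem:subsets}
Let $Q$ be the spectral projection of $\Wb$ for $[\theta,\infty)$. If $\theta\geq n^{-1/2}$ and $r\theta\leq\eta$ with $\eta\in(0,1]$, then
\[
\mathbb E_{\lambda,\nu}\,N(\lambda,\nu)\leq(n+1)^qe^{4n\sqrt\eta}.
\]
\end{lemma}
\begin{proof}
\noindent{\bf Step 1:} We compute the distribution of $(\lambda,\nu)$. Since $\Pi_\lambda\Lambda_\nu$ commutes with $S_n$, this distribution is the same for all $\x\in\TP$. At the cost of a factor $(n+1)^q$, we may thus replace $W^{\otimes n}(\x)$ by $\Wb^{\otimes n}$.

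Let $p$ list the $r$ eigenvalues of $\Wb$ that are at least $\theta$, let $y$ list the others, and put $\beta=\sum_iy_i$. The function $\pi\mapsto\tr[\Wb^{\otimes n}Q_A\Pi^A_\nu\pi]$ vanishes unless $\pi$ preserves $A$. On that subgroup it equals $s_\nu(p)\sum_{\xi\vdash n-k}s_\xi(y)\,\chi_\nu\otimes\chi_\xi$, by Eq.~\eqref{eq:Frobenius}. Inserting the formula for $\Pi_\lambda$ and summing over $A$ gives
\[
\tr[\Wb^{\otimes n}\Lambda_\nu\Pi_\lambda]=f_\lambda s_\nu(p)\sum_\xi c^\lambda_{(\nu,\xi)}s_\xi(y)=f_\lambda s_\nu(p)s_{\lambda/\nu}(y).
\]
The mean of $N$ under $\Wb^{\otimes n}$ is therefore
\begin{equation}
\sum_{k=0}^n\binom nk\sum_{\nu\vdash k}f_\nu s_\nu(p)\sum_{\lambda\vdash n}f_{\lambda/\nu}s_{\lambda/\nu}(y). \label{eq:meanN}
\end{equation}
Only diagrams $\nu$ with at most $r$ rows contribute.

\noindent{\bf Step 2:} We bound the innermost sum. Equation~\eqref{eq:Cauchy} expresses it through the numbers $b_i=\sum_{|\nu/\xi|=i}f_{\nu/\xi}s_{\nu/\xi}(y)$, which involve only $r$ rows. The diagram $\xi$ is determined by the row lengths $i_1,\ldots,i_r$ of $\nu/\xi$. Dropping the column conditions on tableaux gives $f_{\nu/\xi}\leq i!/\prod_ji_j!$ and $s_{\nu/\xi}(y)\leq\prod_jh_{i_j}(y)$. Since every $y_j<\theta$,
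\[
h_m(y)\leq(2\theta)^m\prod_j\Bigl(1-\frac{y_j}{2\theta}\Bigr)^{-1}\leq(2\theta)^me^{1/\theta}.
\]
For every $v>0$ it follows that
\[
\frac{v^i}{i!}\,b_i\leq\Bigl(\sum_m\frac{v^m}{m!}h_m(y)\Bigr)^r\leq\exp\Bigl(\frac r\theta+2r\theta v\Bigr).
\]
Take $v=n/\sqrt\eta$, and use $i!\leq n^i$ and $r/\theta\leq\eta n$. This yields $b_i\leq\eta^{i/2}e^{3n\sqrt\eta}$. By Eq.~\eqref{eq:Cauchy}, the innermost sum in Eq.~\eqref{eq:meanN} is at most $(\beta+\sqrt\eta)^{n-k}e^{3n\sqrt\eta}$.

Finally, $\sum_{\nu\vdash k}f_\nu s_\nu(p)=(1-\beta)^k$. Hence Eq.~\eqref{eq:meanN} is at most $(1+\sqrt\eta)^ne^{3n\sqrt\eta}\leq e^{4n\sqrt\eta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
\noindent{\bf Step 1:} We prove (a). Choose $\eta\in(0,1]$ with $4\sqrt\eta+q\eta\leq\epsilon/5$, and put $K=e^{1/\eta}$. Choose $\delta$ with $\varphi(q\delta K)\leq\epsilon/5$, and take $s$ from Lemma~\ref{lem:uniform} with accuracy $\epsilon/5$.

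Apply Lemma~\ref{lem:cut}(i) to $\rho=\Wb$. It gives a level $\theta\in[n^{-1/2},Kn^{-1/2}]$ such that the rank $r$ of $Q=Q_\theta$ satisfies $r\theta\leq\eta$. In particular, $r\sqrt n\leq\eta n$. By Lemmas~\ref{lem:uniform} and~\ref{lem:cut}(ii),
\[
\breve I_{1/(1+s)}(P,W_Q)\geq I^{(\delta\sqrt n)}(P,W)-2\epsilon/5\geq R+3\epsilon/5.
\]
Use Lemma~\ref{lem:master} with $\Delta=n(4\sqrt\eta+\epsilon/5)$. Its first term is at most $(n+1)^qe^{-n\epsilon/5}$, by Lemma~\ref{lem:subsets} and Markov's inequality. Its second term is at most $e^{-sn\epsilon/5+O(\sqrt n)}$, by $\min\{1,t\}\leq t^s$ and Lemma~\ref{lem:info}. This proves (a) with $c=s\epsilon/6$.

\noindent{\bf Step 2:} We prove (b) with $W_Q$ in place of $W$, up to an error. Fix $\alpha$, a small $\kappa>0$, and a finite-rank projection $Q$. Put $\Delta=n\kappa$ and $\beta=\max_a\tr[(1-Q)W(a)]$.

Since $N\leq\binom nk$, the event $N>e^{n\kappa}$ implies $n-k\geq\kappa'n$, where $\kappa'>0$ depends only on $\kappa$. The outcome $n-k$ is a sum of independent Bernoulli variables with means at most $\beta$. The event thus has probability at most $2^n\beta^{\kappa'n}$. Moreover, $P_n\geq(1-o(1))P$ entrywise, so $\breve I_\alpha(P_n,W_Q)\geq(1-o(1))\breve I_\alpha(P,W_Q)$. By Lemmas~\ref{lem:master} and~\ref{lem:info}, the exponent is at least
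\begin{equation}
\min\Bigl\{\kappa'\log\frac1\beta-\log2,\ \frac{1-\alpha}\alpha\bigl[\breve I_\alpha(P,W_Q)-R-\kappa\bigr]\Bigr\}. \label{eq:fixedQ}
\end{equation}

\noindent{\bf Step 3:} We let $Q$ increase to the identity, so that $\beta\to0$. Replace the erasure flag by a fixed pure state in $Q{\cal H}$. This turns $W_Q$ into a channel $W'$ on ${\cal H}$ with $\breve I_\alpha(P,W')\leq\breve I_\alpha(P,W_Q)$ and $\|W'(a)-W(a)\|_1\to0$.

The function $B\mapsto\tr B^\alpha$ is monotone and subadditive on positive operators~\cite{McCarthy}. Together with H\"older's inequality, this gives
\[
\Psi_\alpha(W'(a)\|\sigma)\leq\Psi_\alpha(W(a)\|\sigma)+\|W'(a)-W(a)\|_1^\alpha
\]
for every state $\sigma$. Since $e^{-(1-\alpha)\breve I_\alpha(P,W)}=\sup_\sigma\prod_a\Psi_\alpha(W(a)\|\sigma)^{P(a)}$ and $0\leq\Psi_\alpha\leq1$, we obtain $\liminf_Q\breve I_\alpha(P,W_Q)\geq\breve I_\alpha(P,W)$. Taking this limit in Eq.~\eqref{eq:fixedQ}, and then $\kappa\to0$, proves (b).
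\end{proof}

\section{Strong converse and the capacity formula}\label{sec:converse}
For a unitary $U$, let $W^U(a)=UW(a)U^\dagger$. The following theorem shows that the dimension $\sqrt n$ in Theorem~\ref{thm:direct} has the right order for every channel. The code may depend on $W$, and its decoder is an arbitrary POVM.

\begin{theorem}\label{thm:converse}
For every $\epsilon>0$ there are $K,c>0$, depending only on $\epsilon$ and $q$, with the following property. Let $W$ be a channel and ${\cal C}$ a code of length $n$ with $M\geq e^{nR}$ codewords. If $R\geq I^{(K\sqrt n)}(P,W)+\epsilon$ for the type $P$ of every codeword, then
\[
\sup_U\Perr({\cal C},W^U)\geq1-(n+1)^qe^{-cn}.
\]
\end{theorem}

\begin{proof}
Take $s$ from Lemma~\ref{lem:uniform} with accuracy $\epsilon/2$. Put $\eta=2/\log K$ and $\delta=q\sqrt\eta$, where $K$ is so large that $\delta\leq1$ and
\begin{equation}
4\delta+\frac{(\log K)^2}{2K}\leq\frac{s\epsilon}4. \label{eq:K}
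\end{equation}
Let $\rho=q^{-1}\sum_aW(a)$. By Lemma~\ref{lem:cut}(i), there is a $\theta\in[1/(K\sqrt n),1/\sqrt{Kn}]$ such that the rank $r$ of $Q=Q_\theta$ satisfies $r\theta\leq\eta$. Also $r\leq1/\theta\leq K\sqrt n$. Hence $V=W_Q$ has $I(P,V)\leq R-\epsilon$ for every type $P$ in the code. Put $\vartheta=2\theta/\eta$, so that $n\vartheta^2\leq(\log K)^2/K$.

\noindent{\bf Step 1:} We remove the coherence between large and small eigenvalues. Write $W(a)=\rho^{1/2}F_a\rho^{1/2}$ with $0\leq F_a\leq q$, and put $X_a=QF_a(1-Q)$. The inequality $X_a+X_a^\dagger\leq\delta Q+\delta^{-1}X_a^\dagger X_a$ gives $W(a)\leq B_a\oplus J_a$, where
\[
B_a=Q(W(a)+\delta\rho)Q,\qquad J_a=(1-Q)W(a)(1-Q)+\delta^{-1}\rho^{1/2}X_a^\dagger X_a\rho^{1/2}.
\]
The last term has rank at most $r$ and norm at most $q^2\theta/\delta$, so its trace is at most $\delta$. The first term of $J_a$ has norm at most $q\theta$. With $b_a=\tr[(1-Q)W(a)]+\delta$, we thus have
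\begin{equation}
\tr J_a\leq b_a,\qquad\|J_a\|\leq2q^2\theta/\delta=\vartheta\delta\leq\vartheta b_a. \label{eq:J}
\end{equation}

Replacing $W(a)$ by $B_a\oplus J_a$ can only increase the expression for the success probability. We may also compress the $J_a$ to a subspace of $(1-Q){\cal H}$ of finite dimension $D$. This preserves Eq.~\eqref{eq:J}, and for a large subspace it changes the expression arbitrarily little, uniformly in $U$.

Let $U$ be Haar-random on this subspace and the identity elsewhere. The averaged output for $\x$ is
\[
\Omega_{\x}=\bigoplus_{A\subseteq[n]}\Bigl(\bigotimes_{i\notin A}B_{x_i}\Bigr)\otimes\Gamma_{\x,A},\qquad
\Gamma_{\x,A}=\mathbb E_U\bigotimes_{i\in A}UJ_{x_i}U^\dagger.
\]
It suffices to show that $M^{-1}\sum_m\tr[Y_m\Omega_{\x_m}]\leq(n+1)^qe^{-cn}$.

\noindent{\bf Step 2:} We compare $\Gamma=\Gamma_{\x,A}$ with an operator that does not depend on $\x$. Let $j=|A|$ and $b=\prod_{i\in A}b_{x_i}$. On $(\mathbb C^D)^{\otimes j}$, define
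\[
\tau_j=\sum_{\lambda\vdash j:\,u_\lambda(D)>0}\frac{f_\lambda}{j!\,u_\lambda(D)}\Pi_\lambda.
\]
This operator commutes with $\Gamma$, and $\tr\tau_j\leq\sum_\lambda f_\lambda^2/j!=1$. The cycle formula and Eq.~\eqref{eq:J} give $|\tr[\Gamma\pi]|\leq b\,\vartheta^{j-\mathrm{cyc}(\pi)}$, where $\mathrm{cyc}(\pi)$ is the number of cycles. By Eq.~\eqref{eq:Fourier},
\[
\tr[\Gamma^2\tau_j^{-1}]=\sum_{\pi\in S_j}|\tr[\Gamma\pi]|^2\leq b^2\prod_{i=0}^{j-1}(1+i\vartheta^2)\leq b^2e^{n^2\vartheta^2/2}.
\]
(For maximally mixed states, this comparison with the Plancherel measure appears in Ref.~\cite{CHW}.) Since $\tr\Gamma\leq b$, H\"older's inequality yields
\begin{equation}
\Psi_{1+s}(\Gamma\|\tau_j)\leq(\tr\Gamma)^{1-s}\bigl(\tr[\Gamma^2\tau_j^{-1}]\bigr)^s\leq b^{1+s}e^{n^2\vartheta^2/2}. \label{eq:junk}
\end{equation}

\noindent{\bf Step 3:} We reduce the problem to the channel $V$. Fix a type $P$ in the code. Put $\overline B=\sum_aP(a)B_a$, $\bar b=\sum_aP(a)b_a$, and
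\[
\omega=\bigoplus_A\overline B^{\otimes A^c}\otimes\bar b^{|A|}\tau_{|A|},\qquad\text{so that}\qquad\tr\omega\leq(1+2\delta)^n.
\]
For $\x\in\TP$, Eq.~\eqref{eq:junk} gives
\[
\Psi_{1+s}(\Omega_{\x}\|\omega)\leq e^{n^2\vartheta^2/2}\prod_i\Psi_{1+s}(B_{x_i}\oplus b_{x_i}\|\overline B\oplus\bar b).
\]
Here $B_a\oplus b_a=V(a)+\Xi$, where $\Xi=\delta(Q\rho Q\oplus1)$ does not depend on $a$ and $\tr\,\Xi\leq2\delta$. The function $\Psi_{1+s}$ is jointly convex and homogeneous, hence subadditive, and it is at least one on pairs of states. Therefore
\[
\Psi_{1+s}(V(a)+\Xi\|\overline V_{\!P}+\Xi)\leq\Psi_{1+s}(V(a)\|\overline V_{\!P})+2\delta\leq e^{2\delta}\Psi_{1+s}(V(a)\|\overline V_{\!P}).
\]
With Lemma~\ref{lem:uniform}, we conclude that $\Psi_{1+s}(\Omega_{\x}\|\omega)\leq\Psi^*\coloneqq\exp\{n[s(R-\epsilon/2)+2\delta+n\vartheta^2/2]\}$.

\noindent{\bf Step 4:} Data processing gives $(\tr[Y_m\Omega_{\x_m}])^{1+s}\leq\Psi^*(\tr[Y_m\omega])^s$ for $\x_m\in\TP$. By H\"older's inequality and Eq.~\eqref{eq:K},
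\[
\frac1M\sum_{m:\,\x_m\in\TP}\tr[Y_m\Omega_{\x_m}]\leq\Bigl[\Psi^*\Bigl(\frac{\tr\omega}M\Bigr)^s\Bigr]^{\frac1{1+s}}\leq e^{-ns\epsilon/8}.
\]
Summing over the types proves the theorem.
\end{proof}

For each $n$, let ${\cal W}_n$ be a nonempty family of channels with output space ${\cal H}_n$. The compound capacity of $\{{\cal W}_n\}$ is the supremum of the rates $R$ for which there are codes ${\cal C}_n$ with at least $e^{nR}$ codewords and $\sup_{W\in{\cal W}_n}\Perr({\cal C}_n,W)\to0$. Let $p_1(W)\geq p_2(W)\geq\cdots$ be the eigenvalues of $q^{-1}\sum_aW(a)$, padded with zeros.

\begin{corollary}\label{cor:capacity}
Suppose that each ${\cal W}_n$ is closed under $W\mapsto W^U$, and that for every $K>1$,
\begin{equation}
\lim_{n\to\infty}\ \sup_{W\in{\cal W}_n}\ \sum_{\sqrt n/K<j\leq K\sqrt n}p_j(W)=0. \label{eq:noncritical}
\end{equation}
Then the compound capacity is
\[
C=\liminf_{n\to\infty}\ \max_P\ \inf_{W\in{\cal W}_n}I^{(\sqrt n)}(P,W),
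\]
and the codes of Theorem~\ref{thm:direct} achieve every positive rate below $C$.
\end{corollary}
\begin{proof}
Fix $K'>K>1$. Let $Q_0\leq Q_1$ project onto the first $\lfloor\sqrt n/K'\rfloor$ and the first $\lfloor K'\sqrt n\rfloor$ eigenvectors of $\rho=q^{-1}\sum_aW(a)$, or onto all of them if there are fewer. For $\theta=1/(K'\sqrt n)$ we have $Q_\theta\leq Q_1$. Lemma~\ref{lem:cut}(ii) and Eqs.~\eqref{eq:cont} and~\eqref{eq:noncritical} give
\[
I^{(K\sqrt n)}(P,W)\leq I(P,W_{Q_1})+\varphi(qK/K')\leq I(P,W_{Q_0})+o(1)+\varphi(qK/K').
\]
Since $K'$ is arbitrary, $I^{(K\sqrt n)}-I^{(\sqrt n/K)}\to0$ for every $K$, uniformly in $P$ and $W\in{\cal W}_n$. Every rate below $C$ is then achieved by Theorem~\ref{thm:direct}(a), with a type closest to the maximizing $P$.

Now let $R=C+4\epsilon$ with $\epsilon>0$. Partition the distributions on ${\cal X}$ into a fixed finite number $L$ of cells, on each of which every function $I^{(r)}(\cdot,W)$ varies by at most $\epsilon$. Given a code, some cell contains the types of a fraction at least $1/L$ of its codewords. For infinitely many $n$, some $W\in{\cal W}_n$ has $I^{(K\sqrt n)}(P,W)\leq C+2\epsilon$ throughout this cell, where $K$ is as in Theorem~\ref{thm:converse}. That theorem, applied to the subcode, shows that the worst-case error of the whole code is at least $1/L-o(1)$ for these $n$.
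\end{proof}

As an example, take the unitary orbit of $W(a)=\bigoplus_jw_jV_j(a)\otimes1_{D_j}/D_j$. Here the finitely many weights $w_j$ and finite-dimensional channels $V_j$ are fixed, and each $D_j/\sqrt n$ tends to zero or to infinity. The Holevo information $\sum_jw_jI(P,V_j)$ does not depend on the $D_j$. The compound capacity is the maximum over $P$ of the same sum restricted to the terms with $D_j=o(\sqrt n)$.

\section{Optimal coding at the critical scale}\label{sec:critical}
This section does not assume Eq.~\eqref{eq:noncritical}. The output dimension $d$ is finite and otherwise arbitrary. We call $W$ \emph{orthogonal} if $W(a)W(a')=0$ for $a\neq a'$. Such a channel is noiseless for a receiver who knows it.

\begin{theorem}\label{thm:optimal}
Let $P\in{\cal P}_n$, and consider either of the following random channels:

(A) $W^U$, where $W$ is orthogonal and $U$ is Haar-random;

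(B) $a\mapsto U_aW(a)U_a^\dagger$, where $W$ is arbitrary and the $U_a$ are independent and Haar-random.

\noindent There is a constant $C_q$, depending only on $q$, with the following property. If $R>C_q/\sqrt n$ and some code with at least $e^{nR}$ codewords of type $P$ has expected error $\epsilon$, then ${\cal C}_n(P,R-C_q/\sqrt n)$ has expected error at most $4\epsilon+e^{-\sqrt n}$.
\end{theorem}

\begin{proof}
We use only the labels $\ell=(\lambda,\mu)$ with $k=n$. For these, the projections $\Pi_{\x,\ell}=\Pi^{[n]}_{\x,\ell}$ form a measurement, and $\hat I(\ell)=\log[f_\lambda/(c^\lambda_\mu f_\mu)]$ with $f_\mu=\prod_af_{\mu_a}$. Let $\Omega_{\x}$ be the expected output for $\x\in\TP$, and let $w(\ell)=\tr[\Omega_{\x}\Pi_{\x,\ell}]$. This distribution does not depend on $\x$.

\noindent{\bf Step 1:} We show that $\Omega_{\x}$ is a linear combination of the $\Pi_{\x,\ell}$. In case (B), $\Omega_{\x}$ is a combination of the projections $\prod_a\Pi_{\mu_a}^{\x^{-1}(a)}=\sum_\lambda\Pi_{\x,(\lambda,\mu)}$, by the Schur-Weyl duality for each letter.

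In case (A), the cycle formula shows that $\tr[W^{\otimes n}(\x)\pi]$ vanishes unless $\pi$ fixes $\x$. On that subgroup it equals $\sum_\mu s_\mu\bigotimes_a\chi_{\mu_a}$, where $s_\mu=\prod_as_{\mu_a}(\mathrm{spec}\,W(a))$. Equation~\eqref{eq:Fourier} then gives
\begin{equation}
\Omega_{\x}=\sum_{\ell:\,u_\lambda(d)>0}\frac{f_\lambda s_\mu}{|\TP|\,u_\lambda(d)f_\mu}\,\Pi_{\x,\ell},\qquad
w(\lambda|\mu)=\frac{c^\lambda_\mu f_\lambda}{|\TP|\,f_\mu}\quad\text{if }w(\ell)>0. \label{eq:orth}
\end{equation}

\noindent{\bf Step 2:} By Step 1, $\Omega_{\x}=\sum_\ell w(\ell)\Pi_{\x,\ell}/\tr\Pi_{\x,\ell}$. We also have $\Pi_{\x,\ell}\leq\Pi_\lambda$ and $\tr\Pi_\lambda=e^{\hat I(\ell)}\tr\Pi_{\x,\ell}$. Every code of type $P$ with $M\geq e^{nR}$ codewords therefore satisfies
\begin{equation}
1-\mathbb E\Perr\leq\sum_\ell w(\ell)\min\{1,e^{\hat I(\ell)-nR}\}. \label{eq:upper}
\end{equation}
On the other hand, $\sigma_{\x}\geq\sum_\ell e^{\hat I(\ell)}\Pi_{\x,\ell}$, so Lemma~\ref{lem:packing} gives
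\begin{equation}
\mathbb E\Perr({\cal C}_n(P,R'),\cdot)\leq2\sum_\ell w(\ell)\min\{1,e^{nR'+O(\sqrt n)-\hat I(\ell)}\}. \label{eq:lower}
\end{equation}
By Eq.~\eqref{eq:upper}, the event $\hat I\leq nR-\log2$ has probability at most $2\epsilon$. Inserting this into Eq.~\eqref{eq:lower} with $R'=R-C_q/\sqrt n$ proves the theorem.
\end{proof}

We now evaluate the optimal rate in case (A). Let $L_m(\rho)=\sum_{\lambda\vdash m}\tr[\rho^{\otimes m}\Pi_\lambda]\log f_\lambda$, and define
\[
R_n(P,W)=\frac2n\Bigl[L_n(\Wb)-\sum_aL_{m_a}(W(a))\Bigr]-H(P).
\]

\begin{theorem}\label{thm:value}
(a) Fix $\epsilon>0$. The following holds as $n\to\infty$, uniformly over $R$, $P\in{\cal P}_n$, and finite-dimensional orthogonal $W$. If $R\leq R_n(P,W)-\epsilon$, then $\sup_U\Perr({\cal C}_n(P,R),W^U)\to0$. If $R\geq R_n(P,W)+\epsilon$, then $\sup_U\Perr({\cal C},W^U)\to1$ for all codes ${\cal C}$ with at least $e^{nR}$ codewords of type $P$.

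(b) Fix $P$ with positive rational entries. Let the $W(a)$ be maximally mixed on mutually orthogonal subspaces of $\mathbb C^d$ of dimensions $P(a)d$. If $n,d\to\infty$ with $P\in{\cal P}_n$ and $n/d^2\to t\in(0,\infty)$, then
\[
R_n(P,W)\to\frac1t\Bigl[\sum_aP(a)^2\,G\Bigl(\frac t{P(a)}\Bigr)-G(t)\Bigr],\qquad
G(t)=\begin{cases}t^2/4,&t\leq1,\\ (t+\frac12)\log t-t+\frac54,&t\geq1.\end{cases}
\]
\end{theorem}

The limit in (b) equals $(q-1)t/4$ for $t\leq\min_aP(a)$. For large $t$, it falls short of $H(P)$ by $(1-\sum_aP(a)^2)\frac{\log t}{2t}+O(1/t)$. The proof uses a concentration bound that holds for all spectra.

\begin{lemma}\label{lem:conc}
Let $\rho$ be a finite-dimensional state, let $m\leq n$, and draw $\lambda\vdash m$ with probability $\tr[\rho^{\otimes m}\Pi_\lambda]$. If $n$ exceeds an absolute constant, then $\Pr[|\log f_\lambda-L_m(\rho)|>n^{9/10}]\leq e^{-n^{1/4}}$.
\end{lemma}
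\begin{proof}
By Eq.~\eqref{eq:Frobenius}, $\lambda$ is distributed as the Robinson-Schensted-Knuth shape of $m$ independent letters drawn from the spectrum of $\rho$. By Greene's theorem~\cite{Greene}, $\lambda_1+\cdots+\lambda_j$ is the largest total length of $j$ disjoint weakly increasing subsequences. It changes by at most one when a letter is changed. By McDiarmid's inequality, all these partial sums are within $n^{2/3}$ of their means, except with probability $2ne^{-2n^{1/3}}$.

Let $\lambda$ and $\lambda'$ both have this property, and put $\kappa=n^{-1/6}$. Divide the rows into $O(\kappa^{-1}\log n)$ consecutive blocks $[j,j')$ with $j'-j=\lceil\kappa j\rceil$. Replacing the rows of $\lambda$ in a block by their average changes $\lambda$ by at most $\kappa j(\lambda_j-\lambda_{j'})$ in $\ell^1$ norm. These changes sum to at most $\kappa n$, because the numbers $j(\lambda_j-\lambda_{j'})$ are the areas of disjoint rectangles in $\lambda$. The block sums of $\lambda$ and $\lambda'$ differ by at most $4n^{2/3}$. Hence $\|\lambda-\lambda'\|_1=O(n^{5/6}\log n)$.

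By the branching rule, removing a box changes $\log f_\lambda$ by at most $\log n$. Passing through $\lambda\cap\lambda'$, we get $|\log f_\lambda-\log f_{\lambda'}|=O(n^{5/6}\log^2n)$. The exceptional diagrams contribute $o(1)$ to the mean, since $0\leq\log f_\lambda\leq n\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
\noindent{\bf Step 1:} We prove (a). By Eq.~\eqref{eq:orth},
\[
\hat I(\ell)=2\log(f_\lambda/f_\mu)-\log|\TP|-\log w(\lambda|\mu).
\]
The last term $-\log w(\lambda|\mu)$ lies in $[0,4\sqrt n]$ except with probability $e^{-\sqrt n}$, since $\lambda$ takes at most $e^{3\sqrt n}$ values. The law of $\mu_a$ is that of Lemma~\ref{lem:conc} for $W(a)$. The law of $\lambda$ is at most $(n+1)^q$ times that for $\Wb$. Therefore $\hat I/n-R_n(P,W)\to0$ in probability, uniformly.

Equations~\eqref{eq:upper} and~\eqref{eq:lower} now prove (a). Here we use that the error of ${\cal C}_n(P,R)$ on $W^U$ does not depend on $U$.

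\noindent{\bf Step 2:} We express $R_n$ in case (b) through contents. Let $c(\square)$ be the column index of a box minus its row index. The hook-content formula gives
\[
\tr[(1_d/d)^{\otimes m}\Pi_\lambda]=\frac{f_\lambda^2}{m!}\prod_{\square\in\lambda}\Bigl(1+\frac{c(\square)}d\Bigr).
\]
Let $\Phi(m,d)$ be the mean of $\sum_\square\log(1+c(\square)/d)$ under this distribution. Its entropy is $O(\sqrt m)$, so $2L_m(1_d/d)=\log m!-\Phi(m,d)+O(\sqrt m)$. Since $\Wb=1_d/d$,
\[
nR_n(P,W)=\sum_a\Phi(P(a)n,P(a)d)-\Phi(n,d)+O(\sqrt n).
\]
It remains to show that $\Phi(m,d)/d^2\to G(t)$ whenever $m/d^2\to t$.

\noindent{\bf Step 3:} We find the limiting distribution of the contents, which is a form of Biane's limit shape~\cite{Biane01}. Let $X_k=\sum_{j<k}(j\,k)$ be the Jucys-Murphy elements. On ${\cal V}_\lambda$ they are simultaneously diagonal, and on each joint eigenvector their eigenvalues list the contents of $\lambda$~\cite{OV}. Thus $\Phi(m,d)=\sum_{k\leq m}\mathrm{tr}\log(1+X_k/d)$, where $\mathrm{tr}$ is the normalized trace on $(\mathbb C^d)^{\otimes m}$.

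Put $T_j=(j\,k)-1/d$, whose partial trace over the site $j$ vanishes. In the expansion of $\mathrm{tr}(\sum_{j<k}T_j)^p$, a word has trace zero if some index occurs only once, and every word has trace bounded by $2^p$. After division by $k^{p/2}$, only the words in which every index occurs exactly twice survive as $k,d\to\infty$. The trace of such a word tends to one if the product of its transpositions is the identity, and to zero otherwise. The former happens exactly for the noncrossing pairings~\cite{Biane95}.

Hence, if $k/d^2\to v>0$, the moments of $X_k/d$ converge to those of $v+\sqrt vS$, where $S$ has the standard semicircle law. For $w\geq1$, the logarithmic potential of this law is $\mathbb E\log(w+w^{-1}+S)=\log w+1/(2w^2)$. Taking $w=\max\{\sqrt v,1/\sqrt v\}$ gives
\[
\mathbb E\log(1+v+\sqrt vS)=\begin{cases}v/2,&v\leq1,\\ \log v+1/(2v),&v\geq1,\end{cases}
\]
which is $G'(v)$.

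\noindent{\bf Step 4:} We control the singularity of the logarithm. A diagram with at most $d$ rows has at most $j$ boxes of content $j-d$. Replacing $\log(1+y)$ by $\log\max\{\kappa,1+y\}$ therefore changes $\Phi(m,d)$ by at most $\sum_{j\leq\kappa d}j\log(\kappa d/j)\leq\kappa^2d^2$.

The truncated function is continuous and grows at most linearly, and $\mathrm{tr}(X_k/d)^2\leq k/d^2+k^2/d^4$ is bounded. Step 3 and dominated convergence thus give the limit of the truncated sum. Letting $\kappa\to0$ yields $\Phi(m,d)/d^2\to\int_0^tG'(v)dv=G(t)$.
\end{proof}

\section{Dimension-free universal private channel coding}\label{sec:private}
Let $W_B$ and $W_E$ be the marginals of a wiretap channel for the receiver and the eavesdropper. A private code assigns to each message $j$ a multiset ${\cal K}^j$ of codewords, and the sender transmits a uniformly random element of it.

\begin{theorem}\label{thm:private}
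Let $0<R_E<R_B\leq\log q$. For large $n$ and every $P\in{\cal P}_n$ with $H(P)>R_E$, there is a private code of rate $R_B-R_E-O(\frac{\log n}n)$ that depends only on $(n,P,R_B,R_E)$ and has its decoder in $\mathbb C[S_n]$. Its average error on $W_B$ obeys the bounds of Theorem~\ref{thm:direct} with $R=R_B$. Moreover, for every $\epsilon>0$ there is a $c>0$, depending only on $\epsilon$ and $q$, such that $R_E\geq I(P,W_E)+\epsilon$ implies
\begin{equation}
\max_j\Bigl\|\frac1{|{\cal K}^j|}\sum_{\x\in{\cal K}^j}W_E^{\otimes n}(\x)-\frac1{|\TP|}\sum_{\x\in\TP}W_E^{\otimes n}(\x)\Bigr\|_1\leq2e^{-cn}. \label{eq:secrecy}
\end{equation}
\end{theorem}

In particular, every rate below $I(P,W_B)-I(P,W_E)$ is achieved for every fixed wiretap channel, without knowledge of either output space.

We use two known results. Call a multiset ${\cal S}\subseteq S_n$ \emph{expanding} if it is closed under inversion and the average of its elements, acting on $\mathbb C^{\TP}$, has norm at most $e^{-nR_E/2}$ on the orthogonal complement of the constants.

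First, if ${\cal K}^j={\cal S}\x_P$ for an expanding ${\cal S}$ and $W_E$ is finite-dimensional, then the norm in Eq.~\eqref{eq:secrecy} is at most
\begin{equation}
2\exp\Bigl[-\frac{\alpha-1}\alpha\,n\bigl(R_E-\breve I_\alpha(P,W_E)\bigr)\Bigr]\qquad(1<\alpha\leq2). \label{eq:MHH}
\end{equation}
This is the bound established in the proof of Theorem~2 of Ref.~\cite{MHH}.

Second, for an absolute constant $C_0$ and any $\gamma\in(0,1)$, a list of $\lceil C_0e^{nR_E}\log(2|\TP|/\gamma)\rceil$ independent uniform permutations together with their inverses is expanding with probability at least $1-\gamma$~\cite{Sabatini}.

\begin{proof}[Proof of Theorem~\ref{thm:private}]
\noindent{\bf Step 1:} Take $\gamma=1/(4\lceil e^{nR_B}\rceil)$, and let $K_n=e^{nR_E+O(\log n)}$ be the resulting size of the random multiset. Draw $\lceil e^{nR_B}/K_n\rceil$ such multisets ${\cal S}_j$ independently, and put ${\cal K}^j={\cal S}_j\x_P$. All of them are expanding with probability at least $3/4$. For large $n$, the total number of codewords lies between $e^{nR_B}$ and $2e^{nR_B}$.

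\noindent{\bf Step 2:} We verify Eq.~\eqref{eq:pair}. Two codewords are independent and uniform unless they form a pair $(\pi\x_P,\pi^{-1}\x_P)$. Such a pair has the joint type of $(\pi^2\x_P,\x_P)$.

All irreducible representations of $S_n$ are real, so the Frobenius-Schur formula gives $\mathbb E\pi^2=\sum_\lambda\Pi_\lambda/f_\lambda$. Let $\kappa_\lambda$ be the multiplicity of ${\cal V}_\lambda$ in $\mathbb C^{\TP}$. On this space, $\Pi_\lambda$ has constant diagonal $\kappa_\lambda f_\lambda/|\TP|$, which bounds all its entries. Thus
\[
\Pr[\pi^2\x_P=\y]\leq\frac{\sum_\lambda\kappa_\lambda}{|\TP|}\leq\frac{(n+1)^{q^2}}{|\TP|},
\]
because $\sum_\lambda\kappa_\lambda^2$ is the number of joint types on $\TP\times\TP$. The union of the ${\cal K}^j$ is therefore spread with probability at least $1/2$.

\noindent{\bf Step 3:} Fix a realization with both properties. The receiver decodes the codeword as in Sec.~\ref{sec:direct} and outputs its message, so Theorem~\ref{thm:direct} applies.

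For finite-dimensional $W_E$, Eq.~\eqref{eq:secrecy} follows from Eq.~\eqref{eq:MHH} and Lemma~\ref{lem:uniform} with accuracy $\epsilon/2$. In general, apply this case to $(W_E)_Q$, whose Holevo information is at most that of $W_E$, and let $Q$ increase to the identity at fixed $n$.
\end{proof}

\section{Discussion}
We have shown that a universal c-q decoder needs no information about the output space. Its performance, however, is limited in a way that has no counterpart in universal resolvability. The randomness that suffices for secrecy is the full Holevo information of the eavesdropper in every dimension, whereas the receiver collects only the information in about $\sqrt n$ dimensions.

This limit comes from the unknown basis. If the outputs in Theorem~\ref{thm:value}(b) were diagonal in a known basis, $o(n)$ pilot symbols would reveal almost all of the partition whenever $d=o(n)$. In an unknown basis, Theorem~\ref{thm:converse} rules out every positive rate for this channel once $d/\sqrt n\to\infty$.

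Several questions remain open. We have not determined the optimal rate at the critical scale for a general channel. There the averaged output need not be a scalar on the Littlewood-Richardson multiplicity spaces, so the proof of Theorem~\ref{thm:optimal} does not apply. Our constants $1/\delta$ and $K$ grow exponentially in a power of $1/\epsilon$, and we do not know whether the decoder can be implemented efficiently. It is also natural to ask whether the same restriction to $\sqrt n$ dimensions governs the universal transmission of quantum information.

\end{document}
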